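# Gated Intra-Option Fitted Q-Evaluation: The Minimax Rate for Every Option Library

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical policy can be evaluated from primitive transitions alone, as Deng and Hanna (2026) showed with Intra-Option Fitted Q-Evaluation (IO-FQE). Their work leaves open how the error must grow with the number of options, and whether continuous skills or subgoals can be evaluated at all. We settle both questions for kernel MDPs, that is, linear MDPs of unrestricted feature dimension. To every option library, finite or infinite, we attach an effective number of options $K_N$, defined by Kolmogorov widths. With $N$ transitions per stage, the minimax error is $\sqrt{K_N/N}$, up to factors polynomial in $\log N$, the horizon, the norm of the dynamics, the coverage coefficient and the number of actions. The lower bound holds for every library and every estimator. The upper bound is attained by a gated version of IO-FQE, for any high-level policy whose state-action marginals the data cover. Consequently, $K$ options cost $\sqrt{K/N}$ in the worst case, $d$-dimensional subgoals with a hard termination radius cost $N^{-1/(2d)}$, and smoothed subgoals cost $N^{-1/2}$ in every dimension.

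## 1 Introduction

Off-policy evaluation (OPE) asks what return a policy would earn, given only logs of some other behavior. Policies for long tasks are often built from options (Sutton et al., 1999): a high-level policy picks a skill or subgoal, and a low-level controller pursues it until termination. The active option is a form of memory, so guarantees for Markov policies do not transfer directly.

Deng and Hanna (2026) showed that such policies can be evaluated without option labels. Their estimator, IO-FQE, turns each logged transition into a regression target for every option. Its guarantees assume a finite option set and treat the regression error on the state-option space as given. The authors leave open the statistical dependence on the number of options. They also leave open the extension to continuous skills and subgoals, which the systems motivating their work use.

This paper determines the statistical price of option commitment. In a kernel MDP, the value of each *fixed* option can be learned accurately on average over states. The high-level policy, however, chooses the option according to the state, so each regression may be used exactly where it is least accurate. We show that the resulting loss is governed by the number of approximately independent ways in which the options can respond to the next state.

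There are three contributions. First, we prove a lower bound for every option library in terms of its Kolmogorov widths (Theorem 2.4). Second, we match it with a single estimator that adapts to the library and has polynomial dependence on the horizon (Theorem 3.1). Third, we compute the rate for finite libraries and for two families of continuous subgoals (Proposition 4.1).

## 2 Problem Formulation

This section defines the evaluation problem and states the lower bound. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

### 2.1 The Kernel MDP and Offline Dataset

The MDP has horizon $H\ge2$, a finite state space $\mathcal S$ of arbitrary size, and a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. Write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. The initial distribution and the rewards $r_h:\mathcal X\to\mathbb R$ are known, with $\sum_h\|r_h\|_\infty\le1$. The transition kernels $P_1,\dots,P_{H-1}$ are unknown.

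**Assumption 2.1 (Kernel MDP).** There is a known map $\phi$ from $\mathcal X$ to the unit ball of a Hilbert space $\mathcal H$ with the following property. For each $h<H$ and $v:\mathcal S\to\mathbb R$, some $\theta\in\mathcal H$ satisfies $P_hv=\langle\phi(\cdot),\theta\rangle$ and $\|\theta\|\le B\|v\|_\infty$.

This is the kernel form of the linear MDP assumption (Jin et al., 2020; Yang et al., 2020). It forces $B\ge1$. We impose no dimension bound and no eigenvalue decay.

For each $h<H$, the dataset contains $N$ independent transitions $(x,s')$ with $x\sim\nu_h$ and $s'\sim P_h(\cdot\mid x)$. The stages are independent, and the distributions $\nu_h$ are unknown.

### 2.2 Option Libraries and the Price of Commitment

A *library* $\mathcal O$ is any set of options on an observation space $\mathcal Z$. Option $o$ has an action distribution $\pi_o(\cdot\mid z)$ and a termination probability $\beta_o(z)$. As is customary, the library includes the primitive actions as one-step options. Each MDP comes with a known map $z:\mathcal S\to\mathcal Z$, and we write $s$ for $z(s)$ in the arguments of an option.

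A target policy $\Pi$ is given by a known, finitely supported high-level policy $\mu(\cdot\mid s)$ on $\mathcal O$. It draws $o_1\sim\mu(\cdot\mid s_1)$ and plays $a_h\sim\pi_{o_h}(\cdot\mid s_h)$. On reaching $s_{h+1}$, it draws a new option from $\mu(\cdot\mid s_{h+1})$ with probability $\beta_{o_h}(s_{h+1})$, and otherwise keeps $o_h$. Its value is $J=\mathbb E\sum_hr_h(x_h)$. The library may be uncountable, and no bound below depends on $|\mathcal S|$ or on the support size of $\mu$.

**Assumption 2.2 (Flat coverage).** For all $h<H$ and $x\in\mathcal X$, $\Pr^\Pi(x_h=x)\le C\nu_h(x)$.

Fix $\mathcal O,H,B,C$. The minimax risk is $\mathrm{Risk}_N=\inf_{\hat J}\sup\mathbb E|\hat J-J|$. The supremum ranges over all MDPs, feature maps, observation maps, high-level policies and data distributions satisfying both assumptions. The estimator is given everything except $P_h$ and $\nu_h$.

The relevant part of an option is its probability of continuing and then playing $a$:
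$$\kappa_o(a\mid z)=(1-\beta_o(z))\,\pi_o(a\mid z).$$

**Definition 2.3 (Effective number of options).** A *probe* is a pair $p=(z,g)$ with $z\in\mathcal Z$ and $g:\mathcal A\to[-1,1]$. Let $M_o(p)=\sum_a\kappa_o(a\mid z)g(a)$. For $k\ge1$, define
$$w_k=\sup_\rho\ \min_{\substack{E\subseteq L_2(\rho)\\ \dim E<k}}\ \sup_{o\in\mathcal O}\ \operatorname{dist}_{L_2(\rho)}(M_o,E),$$
where $\rho$ ranges over finitely supported distributions on probes and $E$ over linear subspaces. Set
$$K_n=\max\Big\{1,\ \max_{k\le n}k\,w_k^2\Big\},\qquad \omega_n=\sqrt{K_n/n}.$$

These quantities depend on the library alone. Since $1\ge w_1\ge w_2\ge\cdots$,
$$\omega_n\le\omega_m\le\sqrt{n/m}\;\omega_n\qquad(m\le n).\tag{1}$$

**Theorem 2.4 (Lower bound).** There is an absolute constant $c_1$ such that, for every library and all $H\ge2$, $B\ge6$, $C\ge3$ and $N\ge2$,
$$\mathrm{Risk}_N\gtrsim\omega_{\bar N},\qquad \bar N=\lceil c_1N\log^2N\rceil.$$

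The proof is in Appendix A.1. It also shows that option labels do not remove the obstruction.

## 3 Gated Intra-Option Fitted Q-Evaluation

Our estimator uses the action-conditioned targets of Deng and Hanna (2026). It fits them by ridge regression with a penalty of order nearly $1/N$. So small a penalty keeps the bias low, but the fits can overshoot at poorly covered inputs, and the excess can compound across stages.

Clipping stops this growth. However, clipping each option separately can destroy the approximately low-rank dependence on the option that the analysis needs. We therefore add a *gate*, which discards an input for all options at once. After gating, clipping is rarely active.

### 3.1 The Estimator

For $N\ge6$ and a large absolute constant $c_0$, set
$$n=\lfloor N/3\rfloor,\quad m=\Big\lfloor\frac{n}{c_0B^2H^2\log n}\Big\rfloor,\quad \eta=\frac1{7H},\quad T_h=\sum_{t\ge h}\|r_t\|_\infty+\frac{H-h}{H}.$$
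Split the data of each stage into *main*, *pilot* and *reserve* batches of size $n$. On a batch $(x_i,s_i')_{i\le n}$, the ridge fit of $v:\mathcal S\to\mathbb R$ is $x\mapsto\sum_i\psi_i(x)v(s_i')$, where
$$\psi_i(x)=\tfrac1n\big\langle\phi(x),(\hat\Sigma+I/m)^{-1}\phi(x_i)\big\rangle,\qquad \hat\Sigma=\tfrac1n\textstyle\sum_i\phi(x_i)\otimes\phi(x_i).$$
Given $\hat Q_h(x,o)$, define
$$\hat V_h(s)=\sum_{o,a}\mu(o\mid s)\pi_o(a\mid s)\hat Q_h(s,a,o),$$
$$\hat U_h(s,o)=\sum_a\kappa_o(a\mid s)\hat Q_h(s,a,o)+\beta_o(s)\hat V_h(s).$$

Start with $\hat Q_H=r_H$. For $h=H-1,\dots,1$:

1. **Fit.** Let $Y_h(\cdot,o)$ and $Y_h'(\cdot,o)$ be the ridge fits of $\hat U_{h+1}(\cdot,o)$ on the main and pilot batches of stage $h$.
2. **Draw $m$ test options.** For each, choose a uniform stage $t<H$, take the state $s$ of an unused input in its reserve batch, and sample from $\mu(\cdot\mid s)$. There are enough inputs because $mH\le n$.
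3. **Gate.** Set $\chi_h(x)=1$ if $|Y_h'(x,o)|\le T_{h+1}+4\eta$ for all $m$ test options, and $\chi_h(x)=0$ otherwise.
4. **Update.** Set $\hat Q_h=r_h+\chi_h\operatorname{clip}(Y_h)$, where clip truncates at $\pm(T_{h+1}+7\eta)$.

The output $\hat J$ is the mean of $\hat V_1$ under the initial distribution.

### 3.2 The Minimax Rate

The action set enters only through
$$A=\max\Big\{1,\ \sup_z\sum_a\sup_o\kappa_o(a\mid z)\Big\}.$$
Always $A\le|\mathcal A|$. If the options with $\kappa_o\ne0$ have action ratios at most $A'$ against a common reference policy, then $A\le A'$, however large $\mathcal A$ is.

**Theorem 3.1 (Upper bound).** Under Assumptions 2.1 and 2.2, if $m\ge1$, then for every library and every high-level policy,
$$\mathbb E|\hat J-J|\lesssim CB^3H^{5/2}\Big(\omega_m\log\frac e{\omega_m}+\sqrt{\frac Am}\Big).$$

The proof is in Appendices A.2 and A.3. The estimator never computes the widths.

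**Corollary 3.2 (Characterization).** In the setting of Theorem 2.4,
$$\frac1{\log N}\sqrt{\frac{K_N}N}\ \lesssim\ \mathrm{Risk}_N\ \lesssim\ CB^4H^{7/2}\log^{3/2}\!N\ \sqrt{\frac{K_N+A}N}.$$
Moreover, $\mathrm{Risk}_N\to0$ if and only if $w_k\to0$.

*Proof.* Apply (1) to the two theorems, using $\omega_m\ge m^{-1/2}$ to bound the logarithm. If $N<6$ or $m=0$, the upper bound follows from $\mathrm{Risk}_N\le1$. For the last claim, use the two theorems and the bounds $w_n\le\omega_n\le\max\{\sqrt{k/n},w_k\}$, valid for every $k$. ∎

## 4 Rates for Specific Option Libraries

We now return to the two questions in the introduction: how does the error scale with the number of options, and which continuous libraries can be evaluated? Primitive actions have $\kappa_o=0$ and are not counted below.

**Proposition 4.1.**

(a) *Finite libraries.* Any $K$ options satisfy $K_n\le\min\{K,n\}$ and $A\le K$. When $K$ is a power of two, some library of $K$ options with two actions has $K_n\ge\min\{K,n\}/4$.

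(b) *Hard subgoals.* Let $\mathcal Z$ be the torus $\mathbb R^d/\mathbb Z^d$. Let option $y\in\mathcal Z$ terminate exactly when $\operatorname{dist}(z,y)\le1/4$. Suppose $\pi_y(\cdot\mid z)$ is Lipschitz in $y$ in total variation, uniformly in $z$. Then $K_n\asymp n^{1-1/d}$, with constants depending on $d$ and the Lipschitz constant.

(c) *Smoothed subgoals.* Let $\mathcal Z=\mathbb R^d$, and index options by goals $\|y\|\le R$. Let $\beta_y(z)=\exp(-\|z-y\|^2/\ell^2)$. Let the action be drawn from any measurable controller $\pi(\cdot\mid z,y+\zeta)$, where $\zeta$ is a fresh standard Gaussian vector at each step. Then $K_n\le4e^{R^2}$ for all $d$, $\ell$ and $\pi$. If the controller ignores the goal, then $K_n\le4$.

The proof is in Appendix A.4. For fixed $H,B,C,|\mathcal A|$, Corollary 3.2 gives the following rates, up to logarithms.

| Library | Minimax error |
|---|---|
| No commitment (flat policies) | $N^{-1/2}$ |
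| Worst library of $K$ options | $\min\{1,\sqrt{K/N}\}$ |
| Hard subgoals in dimension $d$ | $N^{-1/(2d)}$ |
| Smoothed subgoals, fixed $R$, any dimension | $N^{-1/2}$ |

At horizon two, a small constant accuracy can already require $\Omega(K/\log^2K)$ samples. This is exponential in the number of bits needed to name an option. Yet the uncountable libraries in (c) have the same rate as flat policies. Parts (b) and (c) also show that the form of the termination rule can by itself decide whether there is a curse of dimensionality.

## 5 Related Work

The results connect three areas: evaluation of policies with memory, flat evaluation with function approximation, and approximation theory.

Guo et al. (2017) evaluate option policies by importance sampling on labeled trajectories. Deng and Hanna (2026), the closest work, remove the need for labels in the discounted setting. Their bounds require a finite library and coverage of every option at every logged state, and they have no minimax counterpart. Wibault et al. (2026) bound the error of offline hierarchical learning through the cardinalities of option and abstract state spaces.

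For POMDPs, Zhang and Jiang (2024) identify a "curse of memory" in their coverage coefficients. Zhang and Jiang (2025) prove hardness for algorithms that query the target only on logged histories, and give guarantees under a finite model class. Our lower bound holds in fully observed MDPs for estimators that know the target completely. Our upper bound needs no finite model class.

For flat policies, root-$N$ rates are known for linear models (Duan et al., 2020) and under smoothness (Wang et al., 2024). Lightly penalized kernel regression is an established way to estimate one-step functionals (Hirshberg et al., 2019; Mou et al., 2023). We borrow that idea. The gate and the accompanying variance analysis handle regression targets that depend on an option correlated with the state.

The widths $w_k$ are a deterministic version of the distribution-dependent dimension complexity of Kamath et al. (2020), who also bound it by Haussler's lemma. Our lower bound correlates an unknown sampling distribution with the outcomes, as in Robins and Ritov (1997). It uses the reweighted moment-matching priors of Wu and Yang (2016); Ma et al. (2022) apply moment matching to bandit OPE. The new step embeds this testing problem in a kernel MDP of constant norm, using an arbitrary option library.

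## 6 Conclusion

In kernel MDPs, one quantity computed from the option library determines how accurately hierarchical policies can be evaluated from flat data. It applies equally to finite libraries and continuous skills, and a single gated form of IO-FQE attains the resulting rate.

The result has limits. It concerns finite horizons, known rewards and independent transitions. The risk is worst-case over feature maps, so a particular low-dimensional or smooth feature map may allow a faster rate. The polynomial factors are not optimized, and we do not know whether the additive term $\sqrt{A/N}$ is necessary. The lower bound extends to any problem class containing kernel MDPs, but the upper bound uses the linearity of ridge regression.

Three directions remain open: a matching upper bound for nonlinear value classes, a joint rate in the library widths and the feature spectrum, and hierarchies in which options call other options.

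## A Theoretical Analysis

Section A.1 proves the lower bound. Section A.2 converts widths into error bounds, and Section A.3 applies this to the estimator. Section A.4 treats the examples. We write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $L_2(\rho)$.

### A.1 Proof of Theorem 2.4

Estimating the probability that one start state leads to a rewarding state is an instance of the problem. Hence $\mathrm{Risk}_N\gtrsim N^{-1/2}\ge\bar N^{-1/2}$. It remains to fix $k\le\bar N$ with $w_k>0$ and prove $\mathrm{Risk}_N\gtrsim w_k\sqrt{k/\bar N}$.

**Step 1: Directions that the options detect.** Choose $\rho$ such that every subspace of dimension less than $k$ is at distance greater than $w_k/2$ from some $M_o$. Select $k$ options successively, each with $M_o$ at such a distance from the span of its predecessors. Rescale their Gram–Schmidt residuals to obtain $k$ orthogonal vectors of norm at most one, each having inner product $w_k/2$ with its own $M_o$.

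List each vector and its option $\lceil\bar N/k\rceil$ times, divide the vectors by $\lceil\bar N/k\rceil^{1/2}$, and keep $\bar N$ entries. The resulting pairs $(u_j,o_j)$ satisfy $\|u_j\|_\rho\le1$ and, by Bessel's inequality,
$$\sum_j\langle u_j,f\rangle_\rho^2\le\|f\|_\rho^2\ \text{ for all }f,\qquad \langle u_j,M_{o_j}\rangle_\rho=\zeta\ge w_k\sqrt{k/(8\bar N)}.\tag{2}$$

**Step 2: The instances.** There are start states $1,\dots,\bar N$ with a uniform initial distribution, and a sink $\bot$. Their observations are arbitrary. For each probe $p=(z,g)$ in the support of $\rho$, there are two states $(p,0)$ and $(p,1)$ with observation $z$.

Fix distinct actions $a_0,a_1$. The high-level policy selects $o_j$ at $j$, the primitive action $a_b$ at $(p,b)$, and $a_0$ at $\bot$. The only nonzero rewards are
$$r_2((p,0),a)=g(a)\mathbf 1\{a\ne a_0\},\qquad r_2((p,1),a)=g(a)\mathbf 1\{a=a_0\}.$$
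Termination at either copy of $p$ earns zero. Thus arriving at a uniformly random copy with option $o$ earns $M_o(p)/2$ in expectation.

Write $u_j=u_j^+-u_j^-$ for the positive and negative parts. Let $P_j^\pm$ move to a uniformly random copy of $p$ with probability $\rho(p)u_j^\pm(p)$, and to $\bot$ otherwise. For $q\in[0,1]^{\bar N}$, set
$$P_1(\cdot\mid j,a)=q_jP_j^++(1-q_j)P_j^-.$$
All other transitions lead to $\bot$. With $\bar q$ the average of the $q_j$, (2) gives $J=J_0+\zeta\bar q/2$, where $J_0$ does not depend on $q$.

Take $\mathcal H=\mathbb R\oplus L_2(\rho)\oplus\mathbb R^{\bar N}$. Let $\phi(j,a)=(1,u_j^-,e_j)/\sqrt3$, where $e_j$ is the $j$-th basis vector, and let $\phi=(1,0,0)/\sqrt3$ elsewhere. For $\|v\|_\infty\le1$, put $\tilde v(p)=\frac12(v(p,0)+v(p,1))-v(\bot)$. Then $P_1v=\langle\phi,\theta\rangle$ for
$$\theta=\sqrt3\,\big(v(\bot),\ \tilde v,\ (q_j\langle u_j,\tilde v\rangle_\rho)_j\big).$$
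By (2), $\|\theta\|^2\le3(1+4+4)<36$. Later backups are constant, so Assumption 2.1 holds with $B=6$.

For $\lambda\in[0,\infty)^{\bar N}$, set
$$q_j=\frac1{1+\lambda_j},\qquad \nu_1(j,a)=\frac{1+\lambda_j}{\sum_i(1+\lambda_i)}\,\pi_{o_j}(a\mid j).$$
For $h\ge2$, let $\nu_h$ be the average of the target's laws of $x_h$ under $q\equiv0$ and $q\equiv1$. These later data cover the target with constant 2 and do not depend on $\lambda$. Assumption 2.2 therefore holds with $C=3$ whenever the average $\bar\lambda$ is at most 2.

**Step 3: Two priors.** Let $\ell=\lceil\log_2(100\bar N)\rceil$ and $\Lambda=20\ell^2$. For large $c_1$, we have $\bar N\ge400\Lambda N$.

No polynomial $F$ of degree at most $\ell$ approximates $1/(1+y)$ within $1/16$ on $[1,\Lambda]$. Such an $F$ would satisfy $F(1)-F(3)\ge1/8$, whereas the Markov brothers' inequality gives
$$\|F'\|_\infty\le\frac{2\ell^2}{\Lambda-1}\|F\|_\infty\le\frac2{19}\cdot\frac9{16}<\frac1{16}.$$
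By Hahn–Banach duality, there are random variables $Y_0,Y_1\in[1,\Lambda]$ with equal first $\ell$ moments whose means $\mathbb E(1+Y_b)^{-1}$ differ by at least $1/8$.

Under prior $b$, draw the $\lambda_j$ independently from the measure $y^{-1}\Pr(Y_b\in dy)$, with the remaining mass at zero. Then $\mathbb E_b\lambda_j=1$, $\mathbb E_b\lambda_j^2\le\Lambda$, and the first $\ell$ moments agree. Also $\mathbb E_bq_j=1-\mathbb E(1+Y_b)^{-1}$, so the two means of $\bar q$ differ by at least $1/8$. By Chebyshev's inequality, under either prior,
$$\Pr\big(\bar\lambda>2\ \text{ or }\ |\bar q-\mathbb E_b\bar q|>1/32\big)\le(\Lambda+256)/\bar N\le0.03.\tag{3}$$

**Step 4: Indistinguishability.** Let $\tau=1/(4\Lambda)$. For each $j$, independently create $\mathrm{Poisson}(\tau)$ tokens $(j,+)$ and $\mathrm{Poisson}(\tau\lambda_j)$ tokens $(j,-)$. Shuffle the tokens, and give each an action from $\pi_{o_j}$ and a next state from $P_j^\pm$. Given their number, they form independent first-stage transitions with the correct law. That number is Poisson with mean at least $100N$, so it is below $N$ with probability at most $0.011$.

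Expanding the Poisson probabilities in powers of $\tau\lambda_j\le1/4$ bounds the total variation between the two laws of a single count by
$$\sum_{t>\ell}\frac{2^t}{t!}\big|\mathbb E_0(\tau\lambda_j)^t-\mathbb E_1(\tau\lambda_j)^t\big|\le2^{-\ell}.$$
The two laws of the dataset are therefore within $\bar N2^{-\ell}+0.022\le0.04$ in total variation.

For uniform $b$, any test thus errs with probability at least $0.48$. Given an estimator, consider the test that selects the $b$ for which $J_0+\zeta\,\mathbb E_b\bar q/2$ is nearer to $\hat J$. By (3), with probability at least $0.45$ the instance satisfies both assumptions and $|\hat J-J|\ge\zeta/64$. Together with (2), this proves the theorem. ∎

Each token can be extended to a full, option-labeled trajectory of $\Pi$ without knowing $\lambda$. The same bound therefore holds for such trajectories started from $\nu_1$.

### A.2 From Widths to Error Bounds

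For a finite matrix $G$, let $\|G\|_{\gamma_2}$ be the infimum of $\max_i\|a_i\|\max_j\|b_j\|$ over factorizations $G_{ij}=\langle a_i,b_j\rangle$. We use three published results.

- **(F1)** Grothendieck's inequality (Pisier, 2012). There is a constant $K_G<2$ such that every matrix with $\|G\|_{\gamma_2}\le1$ is $K_G$ times a convex combination of rank-one sign matrices.
- **(F2)** The little Grothendieck theorem (Pisier, 2012). If a linear map $\Theta:\mathbb R^{\mathcal S}\to\mathcal H$ satisfies $\|\Theta v\|\le B\|v\|_\infty$, then some distribution $\rho$ satisfies $\|\Theta v\|\le\sqrt{\pi/2}\,B\|v\|_\rho$ for all $v$.
- **(F3)** Matrix Bernstein (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent, centered, symmetric matrices with $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+L/3$,
$$\Pr\Big(\big\|\textstyle\sum_iX_i\big\|\ge t\Big)\le\dfrac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\dfrac{t^2/2}{\|V\|+Lt/3}\Big).$$

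**Lemma A.1.** Let $(z_i)_{i\in\mathcal I}$ be a finite list of observations and $\mathcal O'\subseteq\mathcal O$ a finite set. Let $G$ have rows $(i,a)$ and columns $o\in\mathcal O'$, and put $\Psi_i(o)=\sum_a\kappa_o(a\mid z_i)G(i,a;o)$. Suppose a random vector $y\in\mathbb R^{\mathcal I}$ satisfies
$$\mathbb E\|y\|_2\le1,\qquad \mathbb E|\langle y,t\rangle|\le\|t\|_2/\sqrt m\quad\text{for all }t.$$
Then, for every unit vector $t$,
$$\mathbb E\max_{o\in\mathcal O'}\Big|\sum_it_iy_i\Psi_i(o)\Big|\lesssim\|G\|_{\gamma_2}\,\omega_m\log(e/\omega_m).$$

*Proof.* By (F1) and convexity, it suffices to treat $G(i,a;o)=g_i(a)c(o)$ with sign-valued $g_i$ and $c$. Then $\Psi_i(o)=c(o)M_o(z_i,g_i)$, and the sign $c(o)$ can be dropped.

On the support of $t$, set $\rho(i)=t_i^2$ and $u(i)=y_i/t_i$. We must bound $\mathbb E\max_o|\langle u,M_o\rangle_\rho|$. The hypotheses give $\mathbb E\|u\|_\rho\le1$ and $\mathbb E|\langle u,f\rangle_\rho|\le\|f\|_\rho/\sqrt m$. Average the latter over a standard Gaussian $f$ in a $k$-dimensional subspace. This shows that the projection of $u$ on that subspace has expected norm at most $\sqrt{\pi k/(2m)}$.

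Let $j_*=\lfloor\log_2m\rfloor$. For $0\le j\le j_*$, choose a subspace $E_j$ of dimension less than $2^j$ within distance $w_{2^j}$ of every $M_o$. Let $M_o^j$ be the projection of $M_o$ on $E_j$, so that $M_o^0=0$. The increment $M_o^j-M_o^{j-1}$ lies in $E_j+E_{j-1}$ and has norm at most $2w_{2^{j-1}}$. The remainder $M_o-M_o^{j_*}$ has norm at most $w_{2^{j_*}}$. Hence
$$\mathbb E\max_o|\langle u,M_o\rangle_\rho|\lesssim\sum_{j=0}^{j_*}\sqrt{2^j/m}\;w_{2^j}\le\sum_{j=0}^{j_*}\min\big\{\omega_m,\sqrt{2^j/m}\big\}\lesssim\omega_m\log(e/\omega_m).\qquad∎$$

### A.3 Proof of Theorem 3.1

Let $\mathcal O'$ be the finite set of options that $\mu$ can select. Put
$$\varepsilon=\omega_m\log(e/\omega_m)+\sqrt{A/m},\qquad \sigma=\sqrt{m/n},\qquad \mathsf K[G](s,o)=\sum_a\kappa_o(a\mid s)G(s,a,o).$$
Note that $m\varepsilon^2\ge A\ge1$. By backward induction, $\hat Q_h$, $\hat V_h$ and $\hat U_h$ are bounded in absolute value by $T_h\le2$.

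Write $\mathbb E_h$ for the average over a pair $(x,o)$ that is independent of the data and has the law of $(x_h,o_h)$ under $\Pi$. Operators on functions of the state act on each option separately. Telescoping along a trajectory of $\Pi$ gives
$$\hat J-J=\sum_{h<H}\mathbb E_h\big[\hat Q_h-r_h-P_h\hat U_{h+1}\big].\tag{4}$$

The test options are independent with law $\bar\alpha=\frac1{H-1}\sum_{t<H}\mathbb E_{\nu_t}\mu(\cdot\mid s)$. The option active at stage $h<H$ was selected at some stage $t\le h$. By Assumption 2.2, its law $\alpha_h$ therefore satisfies
$$\alpha_h\le CH\bar\alpha.\tag{5}$$

**Step 1: The ridge fits.** Replace $\mathcal H$ by the span of the features. Then $P_hv=\langle\phi,\Theta_hv\rangle$ for a linear map $\Theta_h$ with $\|\Theta_hv\|\le B\|v\|_\infty$. By (F2), some distribution $\rho_h$ satisfies $\|\Theta_hv\|\le2B\|v\|_{\rho_h}$.

Let $\Sigma=\mathbb E_{\nu_h}\phi\otimes\phi$ and $S=\Sigma+I/m$. The vectors $S^{-1/2}\phi$ have squared norm at most $m$ and second-moment matrix at most $I$. Apply (F3) with $L=\|V\|=\sigma^2$ and $\operatorname{tr}V\le(m+1)\sigma^2$; here $V/\sigma^2$ is that second-moment matrix with its top eigenvalue raised to one. For large $c_0$, with probability at least $1-n^{-8}$, all main and pilot batches satisfy
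$$\|S^{-1/2}(\hat\Sigma-\Sigma)S^{-1/2}\|\le\eta/(8B).$$
The complementary event contributes at most $3n^{-8}\lesssim\varepsilon$ to the risk. From now on, condition on main and pilot inputs satisfying this bound. It implies $\Sigma\preceq2(\hat\Sigma+I/m)$. It also implies that $W=(m\hat\Sigma+I)^{-1}$ is within $\eta/(4B)$ of $(m\Sigma+I)^{-1}$ in operator norm.

For the main batch of stage $h$, define $\Delta_hv(x)=\langle W\phi(x),\Theta_hv\rangle$. The ridge formula gives the pointwise bounds below. The averaged bounds follow from Assumption 2.2 and $\Sigma\preceq2(\hat\Sigma+I/m)$.
$$\sum_i\psi_i(x)^2\le\frac{\sigma^2}4,\qquad \mathbb E_h\Big(\sum_it_i\psi_i(x)\Big)^2\le\frac{2C\|t\|_2^2}n,\tag{6}$$
$$|\Delta_hv(x)|\le\min\{B\|v\|_\infty,\,2B\|v\|_{\rho_h}\},\qquad \mathbb E_h(\Delta_hv)^2\le\frac{8CB^2\|v\|_{\rho_h}^2}m.\tag{7}$$

Decompose $Y_h=L_h+\Xi_h$, where
$$L_h=(P_h-\Delta_h)\hat U_{h+1},\qquad \Xi_h(x,o)=\sum_i\psi_i(x)\xi_i(o),$$
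and $\xi_i(o)=\hat U_{h+1}(s_i',o)-P_h\hat U_{h+1}(x_i,o)$. Decompose $Y_h'=L_h'+\Xi_h'$ likewise. Since $L_h(x,o)=\langle(I-W)\phi(x),\Theta_h\hat U_{h+1}(\cdot,o)\rangle$, and using (6),
$$\|L_h\|_{\gamma_2}\le2B,\qquad |L_h-L_h'|\le\eta,\qquad |Y_h|\le\sqrt m.\tag{8}$$

The gate $\chi_h$ does not use the main next states of stage $h$. The $\xi_i$ are therefore independent and centered given $\chi_h$ and all later stages. By Hoeffding's inequality and (6), at each fixed $(x,o)$,
$$\Pr(|\Xi_h|>\eta),\ \Pr(|\Xi_h'|>\eta)\le2e^{-\eta^2/(2\sigma^2)}\le n^{-10}.\tag{9}$$

Let $R_h=\chi_h(\operatorname{clip}(Y_h)-Y_h)$, and set $\chi_H=L_H=\Xi_H=R_H=0$. Then $\hat U_h=U_h^1+U_h^2+U_h^3$, where
$$U_h^1=\hat V_h+\mathsf K[r_h-\hat V_h+\chi_hL_h],\qquad U_h^2=\mathsf K[R_h],\qquad U_h^3=\mathsf K[\chi_h\Xi_h].$$
By (8), the argument of $\mathsf K$ in $U_h^1$ has $\gamma_2$ norm at most $5B$.

**Step 2: Clipping is rarely active.** Fix $x$, and draw $o\sim\bar\alpha$ independently. Outside the events in (9), $R_h(x,o)\ne0$ implies $|R_h(x,o)|\le3B$. It also implies that $o$ exceeds the gate threshold for $Y_h'(x,\cdot)$ while none of the $m$ test options does. Given $Y_h'$, these $m+1$ options are exchangeable, so this has probability at most $1/(m+1)$. Thus $\mathbb ER_h(x,o)^2\lesssim B^2/m$.

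Jensen's inequality gives $U_h^2(s,o)^2\le\sum_a\sup_{o'}\kappa_{o'}(a\mid s)R_h(s,a,o)^2$. Hence, for every $s$,
$$\mathbb E\|U_h^2(s,\cdot)\|_{\bar\alpha}^2\lesssim AB^2/m\le B^2\varepsilon^2.\tag{10}$$

**Step 3: The bias.** Fix $h<H$ and write $b^k=\Delta_hU_{h+1}^k$ for $k=1,2,3$. By (7), we can write $\Delta_hv(x)=\sum_s\sqrt{\rho_h(s)}\,y_s(x)v(s)$, where $y(x)/(3B\sqrt C)$ satisfies the hypotheses of Lemma A.1 under $\mathbb E_h$. Therefore, for every $G$,
$$\mathbb E_h\max_{o'}|\Delta_h\mathsf K[G](x,o')|\lesssim B\sqrt C\,\|G\|_{\gamma_2}\,\varepsilon.\tag{11}$$

*The structured term.* Applying (11), and (7) for $\hat V_{h+1}$, gives $\mathbb E_h\max_{o'}|b^1(x,o')|\lesssim B^2\sqrt C\varepsilon$.

*The clipping term.* Let $(x,o^0)$ be the pair averaged by $\mathbb E_h$, and let $o^1,\dots,o^m$ be the test options of stage $h$. All are independent of $U_{h+1}^2$. By (5), (10) and the pointwise bound in (7), $\mathbb E|b^2(x,o^0)|\lesssim B^2\sqrt{CH}\varepsilon$. By (10) and the averaged bound in (7), $\sum_{j=1}^m\mathbb E\,b^2(x,o^j)^2\lesssim CB^4\varepsilon^2$. Together with the structured term,
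$$\mathbb E\max_{0\le j\le m}\big(|b^1(x,o^j)|+|b^2(x,o^j)|\big)\lesssim B^2\sqrt{CH}\,\varepsilon.\tag{12}$$

*The noise term.* This vanishes if $h+1=H$. Otherwise, with $\chi,\psi_i,\xi_i$ from stage $h+1$,
$$b^3(x,o)=\sum_i\xi_i(o)\,\Delta_h\mathsf K[\chi\psi_i](x,o).$$
For every unit vector $t$, (6) gives $|\chi\sum_it_i\psi_i|\le\sigma/2$. By (7), the coefficients of the $\xi_i(o)$ thus have Euclidean norm at most $B\sigma/2$. Hoeffding's inequality gives, at each fixed $(x,o)$,
$$\Pr(|b^3|>\eta)\le2e^{-\eta^2/(2B^2\sigma^2)}\le n^{-10}.\tag{13}$$

Next, $\mathbb E_hb^3=\sum_iZ_i$, where the $Z_i=\mathbb E_h\Delta_h\mathsf K[\chi\psi_i\xi_i]$ are conditionally independent and centered. For every unit vector $t$, the matrix $\sum_i\chi(x)\psi_i(x)\,t_i\xi_i(o)$ has $\gamma_2$ norm at most $2\sigma\le2$. By (11), $|\sum_it_iZ_i|\lesssim B\sqrt C\varepsilon$ for all such $t$ and every realization. Hence $\sum_iZ_i^2\lesssim CB^2\varepsilon^2$, and $\mathbb E|\mathbb E_hb^3|\lesssim B\sqrt C\varepsilon$. With (12),
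$$\mathbb E\big|\mathbb E_h\Delta_h\hat U_{h+1}\big|\lesssim B^2\sqrt{CH}\,\varepsilon.\tag{14}$$

**Step 4: The variance.** The regression targets contain noise from later stages, which need not have small widths. We control its effect by a contraction.

Fix $\alpha\in\{\alpha_1,\dots,\alpha_{H-1}\}$. Call a finite family of functions $f_i$ on $\mathcal O'$ a *test system* if
$$\sum_i\|f_i\|_\alpha^2\le1,\qquad \sum_i\langle f_i,c\rangle_\alpha^2\le1/m\quad\text{for all }c:\mathcal O'\to[-1,1].$$
For $o\sim\alpha$, the vector $y=(f_i(o))_i$ satisfies the hypotheses of Lemma A.1, as is seen by taking $c=\operatorname{sign}\langle y,t\rangle$. Thus, for any states $s_i$ and any $G$, with $\Psi_i$ as in that lemma,
$$\sum_i\langle f_i,\Psi_i\rangle_\alpha^2\lesssim\|G\|_{\gamma_2}^2\,\varepsilon^2.\tag{15}$$
Define $\mathsf v_H=0$ and
$$\mathsf u_h=\sup\mathbb E\sum_i\langle f_i,\hat U_h(s_i,\cdot)\rangle_\alpha^2,\qquad \mathsf v_h=\sup\mathbb E\sum_{i,s}P_h(s\mid x_i)\langle f_i,\hat U_{h+1}(s,\cdot)\rangle_\alpha^2\quad(h<H).$$
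The suprema range over test systems and points $s_i$ or $x_i$ that are nonrandom given the conditioned inputs.

*Bounding $\mathsf v_h$.* The density $p$ of $P_h(\cdot\mid x)$ with respect to $\rho_h$ satisfies $\|p\|_{\rho_h}\le2B$. Let $D=m\varepsilon^2$, and split $p=\min\{p,D\}+(p-D)_+$. The first part contributes at most $4D/m$, by the definition of a test system and $|\hat U_{h+1}|\le2$.

The second part has mass at most $B^2/D$, because $(p-D)_+\le p^2/(4D)$. If $\tau_{is}$ is its mass at $s$ for input $x_i$, then $(\sqrt{D\tau_{is}}\,f_i/B)_{i,s}$ is a test system. Hence
$$\mathsf v_h\le4\varepsilon^2+\frac{B^2}{m\varepsilon^2}\,\mathsf u_{h+1}.\tag{16}$$

*Bounding $\mathsf u_h$.* Fix a test system and states $s_i$, and treat the three parts of $\hat U_h$ separately. By (15) and the definition of a test system, $U_h^1$ contributes $O(B^2\varepsilon^2)$. By Cauchy–Schwarz, (5) and (10), $U_h^2$ contributes $O(CHB^2\varepsilon^2)$.

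For $U_h^3$, put $f_{ia}(o)=f_i(o)\kappa_o(a\mid s_i)$. We claim there are nonrandom weights $q_i(a)>0$, with $\sum_aq_i(a)\le1$, such that
$$\max_{\|c\|_\infty\le1}\sum_{i,a}\frac{\langle f_{ia},c\rangle_\alpha^2}{q_i(a)}\lesssim\varepsilon^2,\qquad \sum_{i,a}\frac{\|f_{ia}\|_\alpha^2}{q_i(a)}\le2A.\tag{17}$$
The maximum is attained at a sign vector. By the minimax theorem, its infimum over positive probability vectors $q_i$ equals
$$\max\ \sum_i\Big(\sum_a\big(\mathbb E_c\langle f_{ia},c\rangle_\alpha^2\big)^{1/2}\Big)^2,$$
where the maximum is over laws of a random sign vector $c$. Let $e_{ia}$ be $\langle f_{ia},c\rangle_\alpha$ normalized to have unit second moment, or zero if it vanishes. The matrix $G(i,a;o)=\mathbb E_c[e_{ia}c(o)]$ has $\gamma_2$ norm at most one, and the displayed sum equals $\sum_i\langle f_i,\Psi_i\rangle_\alpha^2$. So (15) gives the first bound in (17). Averaging $q_i(a)$ with $\sup_o\kappa_o(a\mid s_i)/A$ at most doubles that bound and gives the second.

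Now use the conditional independence of the $\xi_l$, followed by Cauchy–Schwarz over actions and $\chi_h\le1$:
$$\mathbb E\sum_i\langle f_i,U_h^3(s_i,\cdot)\rangle_\alpha^2\le\mathbb E\sum_{i,a,l}\langle\tilde f_{ial},\xi_l\rangle_\alpha^2,\qquad \tilde f_{ial}=\frac{\psi_l(s_i,a)f_{ia}}{\sqrt{q_i(a)}}.$$
The family $\tilde f$ is nonrandom, since the gate no longer appears. By (6), (17) and $A\le m\varepsilon^2$, it becomes a test system after division by a constant times $\sigma\sqrt m\,\varepsilon$. A variance is at most a second moment, so the right side is $O(\sigma^2m\varepsilon^2\mathsf v_h)$. Therefore
$$\mathsf u_h\lesssim CHB^2\varepsilon^2+\sigma^2m\varepsilon^2\,\mathsf v_h.\tag{18}$$

*Closing the recursion.* Combining (16) and (18) gives, for an absolute constant $c_2$,
$$\mathsf v_h\le4\varepsilon^2+c_2CHB^4/m+c_2B^2\sigma^2\,\mathsf v_{h+1}.$$
For large $c_0$, the last coefficient is at most $1/2$. Thus $\mathsf v_h\lesssim CHB^4\varepsilon^2$ for all $h$.

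Finally, take $\alpha=\alpha_h$ and $f_i(o)=\mathbb E_h[\psi_i(x)\mid o]/\sqrt C$. By (6) and $2m\le n$, this is a test system. Since $\mathbb E_h\Xi_h=\sqrt C\sum_i\langle f_i,\xi_i\rangle_\alpha$,
$$\mathbb E|\mathbb E_h\Xi_h|\le\sqrt{C\mathsf v_h}\lesssim CB^2\sqrt H\,\varepsilon.\tag{19}$$

**Step 5: The cost of gating.** Let $e=(\hat Q_h-r_h-Y_h)(x,o^0)$, with $x,o^0,\dots,o^m$ as in Step 3. Always $|e|\le|Y_h(x,o^0)|$. By (9) and (13), except with probability $3(m+1)n^{-10}$, all of $|\Xi_h|$, $|\Xi_h'|$ and $|b^3|$ are at most $\eta$ at every $(x,o^j)$. On this event, $|e|\le3B$.

Suppose in addition that $|b^1|+|b^2|\le\eta$ at all these pairs. Then $|L_h|\le T_{h+1}+2\eta$ there, so $|Y_h'|\le T_{h+1}+4\eta$ and $|Y_h|\le T_{h+1}+3\eta$. The gate is open and clipping is inactive, so $e=0$. Markov's inequality, (8) and (12) now give
$$\mathbb E|e|\lesssim\frac B\eta\,B^2\sqrt{CH}\,\varepsilon+n^{-8}\lesssim B^3H^{3/2}\sqrt C\,\varepsilon.\tag{20}$$

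The $h$-th term of (4) equals $\mathbb E_h[-\Delta_h\hat U_{h+1}+\Xi_h+e]$. Summing (14), (19) and (20) over $h$ proves the theorem. ∎

### A.4 Proof of Proposition 4.1

**(a)** The functions $M_o$ span at most $K$ dimensions, so $w_k=0$ for $k>K$. Also $\sum_a\sup_o\kappa_o(a\mid z)\le K$. This gives the upper bounds.

For $K=2^b$, take $\mathcal Z=\{0,1\}^b$. Let option $y\in\{0,1\}^b$ never terminate and play $\langle y,z\rangle\bmod2$. For uniform $z$ and $g(a)=(-1)^a$, the $M_y$ are orthonormal. Averaging their squared distances to a subspace gives $w_k^2\ge1-(k-1)/K$. Take $k=\min\{n,\lceil K/2\rceil\}$.

**(b)** It suffices to prove $w_k^2\asymp k^{-1/d}$. Let $D_y$ be the ball of radius $1/4$ about $y$. The volume of $D_y\triangle D_{y'}$ is at least a constant times $\operatorname{dist}(y,y')$.

For the upper bound, we use Haussler's packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14). If a set system has $O(t^d)$ traces on any $t$ points, then under any probability measure it has a $\delta$-cover of size $O(\delta^{-d})$ in the symmetric-difference distance. The balls $D_y$ qualify, since $t$ spheres divide the torus into $O(t^d)$ cells.

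Apply the lemma to the average of the uniform measure and the $z$-marginal of $\rho$. Each $y$ then has a representative $y'$ with $\operatorname{dist}(y,y')\lesssim\delta$, and $D_y\triangle D_{y'}$ has $\rho$-mass at most $2\delta$. By the Lipschitz condition, $\|M_y-M_{y'}\|_\rho^2\lesssim\delta$. The span of the representatives gives $w_k^2\lesssim k^{-1/d}$.

For the lower bound, take $g\equiv1$, so that $M_y(z,g)=f(z-y)$ with $f=1-\mathbf 1_{D_0}$. Let $\rho$ be uniform on increasingly fine grids, and average the squared distance over uniform $y$. The resulting piecewise constant kernels converge in $L_2$ to the convolution kernel, whose singular values are $|\hat f(\xi)|$ for $\xi\in\mathbb Z^d$. By the Eckart–Young theorem, $w_k^2$ is at least the sum of the $|\hat f(\xi)|^2$ with the $k-1$ largest removed.

The Fourier coefficients of a ball satisfy $|\hat f(\xi)|^2\lesssim|\xi|^{-d-1}$ for $\xi\ne0$ (Stein, 1993, Chapter VIII). For small $t>0$ and $\Omega\ge1$, Parseval's identity gives
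$$t\lesssim\|f(\cdot+te_1)-f\|_2^2\lesssim t^2\Omega+\sum_{|\xi|>\Omega}|\hat f(\xi)|^2.$$
Taking $t$ to be a small multiple of $1/\Omega$ shows that the last sum is $\gtrsim1/\Omega$. Each of its terms is $O(\Omega^{-d-1})$. If $\Omega$ is a large multiple of $k^{1/d}$, removing $k-1$ terms therefore leaves $\gtrsim k^{-1/d}$.

**(c)** Put $\bar g(z,\zeta)=\sum_a\pi(a\mid z,\zeta)g(a)$. A Gaussian change of measure gives
$$M_y(z,g)=(1-\beta_y(z))\ \mathbb E_\zeta\big[e^{\langle y,\zeta\rangle-\|y\|^2/2}\,\bar g(z,\zeta)\big].$$
Each factor is an inner product between a vector depending on $y$ and one depending on the probe. For the first, the product of the norms is at most 2, because the Gaussian kernel is positive definite with unit diagonal. For the second, it is at most $e^{R^2/2}$, or 1 if the controller ignores the goal.

Taking tensor products, $M_y(p)=\langle a_y,b_p\rangle$ with $\|b_p\|\le1$ and $\|a_y\|\le\Gamma$, where $\Gamma=2e^{R^2/2}$ or $\Gamma=2$, respectively. For every $\rho$, the map $a\mapsto\langle a,b_\cdot\rangle$ into $L_2(\rho)$ has Hilbert–Schmidt norm at most one. Its $k$-th singular value is thus at most $k^{-1/2}$. Hence $w_k\le\Gamma/\sqrt k$ and $K_n\le\Gamma^2$. ∎
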